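\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\bm{\mathcal H}}
\newcommand{\Y}{\varUpsilon}
\newcommand{\id}{\textnormal{Id}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bw}{\bm w}
\newcommand{\ZZ}{\bm Z}
\newcommand{\MM}{\bm M}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
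\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}

\title[Quantitative weak convergence of Split-Douglas-Rachford]
{Quantitative weak convergence of the Split-Douglas-Rachford algorithm
up to the critical metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brice\~no-Arias and Rold\'an proved that the Split-Douglas-Rachford
algorithm with metrics $\Y$ and $\Sigma$ converges weakly to a Kuhn-Tucker
point of a composite monotone inclusion, provided that such a point exists
and that $\Y^{-1}-L^*\Sigma L$ is monotone. We strengthen this theorem in
three ways. First, we replace weak convergence by a dimension-free inequality
which implies it: a projection of rank $d$ of the iterates makes at most
$O(dR^2/\delta^2)$ well separated jumps of size $\delta$, where $R$ is the
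initial distance to the solutions. This order is optimal, and the bound
appears to be new even for the Douglas-Rachford and proximal point algorithms.
Second, we show that weak convergence holds for all maximally monotone
operators if and only if $\Y^{-1}-\frac34L^*\Sigma L$ is strictly monotone.
If this operator is merely monotone, the even and odd iterates converge
weakly to a cycle whose midpoint is a solution. Third, in this whole range, we
determine the behavior of the algorithm when no solution exists.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the asymptotic behavior of a splitting method for
the following inclusion.

\begin{pro}\label{prob}
The data are real Hilbert spaces $\cH$ and $\G$, maximally monotone operators
$A\colon\cH\to2^{\cH}$ and $B\colon\G\to2^{\G}$, and a bounded linear operator
$L\colon\cH\to\G$. One seeks a point of the Kuhn-Tucker set
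\begin{equation}
\ZZ=\big\{(\hat x,\hat u)\in\cH\times\G\ \big|\
-L^*\hat u\in A\hat x,\ \ \hat u\in B(L\hat x)\big\},
\end{equation}
which is allowed to be empty.
\end{pro}

The first component of a point of $\ZZ$ is a zero of $A+L^*BL$. If
$A=\partial f$ and $B=\partial g$, it minimizes $f+g\circ L$.
Brice\~no-Arias and Rold\'an \cite{BR} introduced the following method, which
we state without any condition linking the two metrics.

\begin{algo}[Split-Douglas-Rachford (SDR)]\label{alg}
Fix bounded, self-adjoint, strongly monotone linear operators
$\Y\colon\cH\to\cH$ and $\Sigma\colon\G\to\G$. Starting from
$(x_0,u_0)\in\cH\times\G$, iterate
\begin{equation}\label{e:SDR}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
v_n=\Sigma(\id-J_{\Sigma^{-1}B})(Lx_n+\Sigma^{-1}u_n)\\
x_{n+1}=J_{\Y A}(x_n-\Y L^*v_n)\\
u_{n+1}=v_n+\Sigma L(x_{n+1}-x_n).
\end{array}\right.
\end{equation}
\end{algo}

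We write $\bx_n=(x_n,u_n)$ and
\begin{equation}\label{e:W}
\chi=\|\Sigma^{1/2}L\Y^{1/2}\|^2,\qquad W=\Y^{-1}-\tfrac34L^*\Sigma L.
\end{equation}
The pairs $(x_n,v_n)$ follow the preconditioned primal-dual algorithm of
\cite{CP,Condat,PC,Vu}. For $L=\id$ and $\Sigma=\Y^{-1}$ one obtains
Douglas-Rachford splitting \cite{LM}, and for $B=0$ the proximal point
algorithm. The main theorem of \cite{BR}, Theorem~3.3, asserts that if
$\ZZ\ne\varnothing$ and $\chi\le1$, then
$\sum_n\|\bx_{n+1}-\bx_n\|^2<+\infty$ and $(\bx_n)_{n\in\N}$ converges weakly
to a point of $\ZZ$. Since it covers the limit case $\chi=1$, it extends results
of Svaiter \cite{Svaiter} and Condat \cite{Condat}. We improve its conclusion
and both of its hypotheses.

\emph{The conclusion.} Weak convergence cannot be replaced by strong
convergence \cite{BuiC}. It has no uniform rate either, as the proximal point
algorithm for $\eps\,\id$ on $\R$ shows. One can still ask how often the
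iterates move by a given amount. For ergodic means of linear operators, such
fluctuation bounds are known \cite{AR,JOR}. For nonlinear iterations, the
closest results that we know are rates of metastability. Those of
Kohlenbach, Leu\c{s}tean, and Nicolae \cite{KLN} for Fej\'er monotone sequences
rest on compactness. In dimension $d$, with accuracy $\delta$ and initial
distance $R$ to the solutions, they involve a covering number, which grows
like $(R/\delta)^d$. Kohlenbach \cite{Kohl} obtained a dimension-free rate of
metastability, of very high complexity, for the Ces\`aro means in Baillon's
ergodic theorem \cite{Baillon}.

Under the hypotheses of \cite{BR}, we prove in Theorem~\ref{t:main} that every
orthogonal projection $P$ of rank $d$ satisfies
\begin{equation}\label{e:intro}
\sum_{k=1}^K\|P(\bx_{n_k}-\bx_{m_k})\|\le\kappa R\sqrt{dK}
\qquad\text{whenever}\quad 2\le m_k\le n_k\ \text{ and }\ m_{k+1}\ge n_k^2,
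\end{equation}
where $\kappa$ is an absolute constant. Thus at most $\kappa^2dR^2/\delta^2$ of
these jumps have size $\delta$ or more. The case $d=1$ implies weak convergence.
The order $R\sqrt{dK}$ is optimal, and the gap $n_k^2$ cannot be reduced to
$n_k^{1+o(1)}$. For the Ces\`aro means of the iterates, the same bound holds
with no gaps. We are not aware of such bounds in the literature, even for
Douglas-Rachford splitting or the proximal point algorithm.

\emph{The condition on the metrics.} For convex optimization problems, the bound
$\chi\le1$ has been relaxed to $\chi<4/3$. See \cite{HMXY,LY}, \cite{MCJH} for
general metrics, and \cite{BUG} for Hilbert spaces. The constant $4/3$ comes
from these works, as does a scalar example which oscillates when $\chi=4/3$.
At this critical value, Banert, Upadhyaya, and Giselsson \cite{BUG} prove for
convex problems an ergodic rate for the duality gap and that
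$x_{n+2}-x_n\to0$. They do not obtain limits of the iterates.

We settle the critical case for arbitrary maximally monotone operators. For
$\chi\le4/3$, inequality \eqref{e:intro} holds, still with an absolute
constant, if the differences $n_k-m_k$ are even. The even and the odd iterates
converge weakly, we describe their limits, and the midpoint of these limits is
in $\ZZ$. This yields necessary and sufficient conditions on $(L,\Y,\Sigma)$
(Theorem~\ref{t:iff}). The averages $(\bx_n+\bx_{n+1})/2$ always converge weakly
if and only if $W$ is monotone. The iterates always converge weakly if and only
if $W$ is strictly monotone. The increments are always square summable if and
only if $W$ is strongly monotone. In infinite dimensions, the two conclusions of
\cite[Theorem~3.3]{BR} therefore have different ranges of validity.

\emph{The existence of solutions.} When $\chi<1$, the primal-dual iteration is
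firmly nonexpansive in a suitable metric. The theorems of Pazy \cite{Pazy} and
of Baillon, Bruck, and Reich \cite{BBR} then describe its behavior on problems
without solutions, which is the basis of infeasibility detection
\cite{ADLL,JMV}. When $\chi>1$, this metric is indefinite. For equality
constraints it can be replaced by another one \cite[Proposition~4.2]{Jiang}, but
that argument uses the fact that the dual update is affine. In
Theorem~\ref{t:incons} we prove, for all $A$ and $B$ and all $\chi\le4/3$, that
$(\bx_n-\bx_{n+2})/2$ converges strongly to the least residual of the
Kuhn-Tucker inclusion, and that $\|\bx_n\|\to+\infty$ exactly when
$\ZZ=\varnothing$.

Section~\ref{s:prel} contains the notation and a fluctuation inequality for
sequences in Hilbert space. In Section~\ref{s:conv} we show that this
inequality applies to SDR and we prove the main theorem.
Section~\ref{s:incons} treats problems without Kuhn-Tucker points, and
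Section~\ref{s:opt} shows that the results are optimal.

\section{Notations and Preliminaries}\label{s:prel}

Scalar products are denoted by $\scal{\cdot}{\cdot}$, weak convergence by
$\weak$, and the resolvent of $A$ by $J_A=(\id+A)^{-1}$. The letter $\kappa$
stands for positive absolute constants, whose value may change from line to
line. We use the following facts from \cite{BC}. Every monotone operator has a
maximally monotone extension. The resolvent of a maximally monotone operator is
everywhere defined and nonexpansive, its set of zeros is closed and convex, and
the closure of its range is convex.

The operator $W$ in \eqref{e:W} is monotone if and only if $\chi\le4/3$, and
strongly monotone if and only if $\chi<4/3$. It is \emph{strictly monotone} if
$\scal{x}{Wx}>0$ for every $x\ne0$, that is, if it is monotone and injective.

As in \cite{BR}, $\HH$ is the space $\cH\times\G$ with the norm given by
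$\|(x,u)\|^2=\scal{x}{\Y^{-1}x}+\scal{u}{\Sigma^{-1}u}$. Norms, distances, and
projections of pairs always refer to $\HH$. We set
\begin{equation}
\MM\colon\HH\to2^{\HH}\colon(x,u)\mapsto\Y(Ax+L^*u)\times\Sigma(B^{-1}u-Lx),
\end{equation}
so that $\zer\MM=\ZZ$.

\begin{rem}\label{r:normal}
Endow $\cH$ and $\G$ with the scalar products $\scal{\cdot}{\Y^{-1}\cdot}$ and
$\scal{\cdot}{\Sigma^{-1}\cdot}$. Then $\Y A$ and $B\Sigma^{-1}$ are maximally
monotone, and $\Sigma L$ has adjoint $\Y L^*$ and norm $\sqrt\chi$. The
recurrence \eqref{e:SDR} is SDR with identity metrics for the data
$(\Y A,B\Sigma^{-1},\Sigma L)$. This substitution leaves $\ZZ$, $\HH$, and $\MM$
unchanged, as well as the kernel and the quadratic form of $W$. Hence,
\emph{in all proofs we assume that $\Y=\id$ and $\Sigma=\id$}. In this case
$\chi=\|L\|^2$, $W=\id-\frac34L^*L$, and $v_n=J_{B^{-1}}(Lx_n+u_n)$. Moreover,
$\MM$ is maximally monotone by \cite[Proposition~2.7]{skew}.
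\end{rem}

Let $(v_i,c_i)_{1\le i\le4}$ be points in the graph of a monotone operator, and
set $q_{ij}=\scal{c_i-c_j}{v_i-v_j}\ge0$. Expanding gives
\begin{equation}\label{e:four}
\scal{c_1+c_2-c_3-c_4}{v_1+v_2-v_3-v_4}
=q_{13}+q_{14}+q_{23}+q_{24}-q_{12}-q_{34}\ge-q_{12}-q_{34}.
\end{equation}
The same computation underlies the transportation formula for enlargements of
monotone operators \cite{BSS}.

A family of pairs of integers $(m_k,n_k)_{1\le k\le K}$ is \emph{ordered} if
$1\le m_1\le n_1\le m_2\le\dots\le n_K$. It is \emph{separated} if, in addition,
$m_1\ge2$ and $m_{k+1}\ge n_k^2$ for every $k<K$. It is \emph{even} if every
$n_k-m_k$ is even. The Ces\`aro means of a sequence $(w_n)_{n\in\N}$ are
$\overline w_n=n^{-1}\sum_{i=0}^{n-1}w_i$.

The next result concerns a class of almost nonexpansive sequences, in the sense
of Djafari Rouhani \cite{DR}. The idea is that the distance to a much later term
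is nearly decreasing, as it is along a self-contracted curve \cite{DDDL}, and
therefore has bounded variation. This makes the jumps almost orthogonal.

\begin{prop}\label{p:fluct}
Let $(w_n)_{n\in\N}$ be a sequence in a real Hilbert space, let $\rho\ge0$, and
let $(\eps_n)_{n\in\N}$ be nonnegative numbers with $\sum_n\eps_n\le\rho^2$.
Suppose that, for all $m$ and $n$,
\begin{equation}\label{e:ane}
\|w_m-w_n\|\le\rho\quad\text{and}\quad
\|w_{m+1}-w_{n+1}\|^2\le\|w_m-w_n\|^2+\eps_m+\eps_n.
\end{equation}
Then the following hold, for every choice of the signs.
\begin{enumerate}
\item\label{p:fluct1} Every ordered family satisfies
$\big\|\sum_{k=1}^K\pm(\overline w_{n_k}-\overline w_{m_k})\big\|
\le4\rho\sqrt K$.
\item\label{p:fluct2} If $\sum_n\|w_{n+2}-w_n\|^2\le\rho^2$, every even
separated family satisfies
$\big\|\sum_{k=1}^K\pm(w_{n_k}-w_{m_k})\big\|\le21\rho\sqrt K$.
\end{enumerate}
\end{prop}

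\begin{proof}
We may assume that $\rho=1$. We use two elementary facts. If $\varphi$ takes
values in $[0,1]$ and $\varphi(i+1)\le\varphi(i)+\theta_i$ with $\theta_i\ge0$,
then the identity $|t|=2\max\{t,0\}-t$ gives
\begin{equation}\label{e:var}
\sum_{i<N}|\varphi(i+1)-\varphi(i)|\le1+2\sum_{i<N}\theta_i.
\end{equation}
If $g_1,\dots,g_K$ have norm at most $1$, then expanding the square gives
\begin{equation}\label{e:orth}
\max_k\ 2\sum_{l<k}|\scal{g_l}{g_k}|\le\Lambda
\quad\Longrightarrow\quad
\Big\|\sum_{k=1}^K\pm g_k\Big\|^2\le(1+\Lambda)K.
\end{equation}

\eqref{p:fluct1}: Set $g_k=\overline w_{n_k}-\overline w_{m_k}$ and
$\varphi_n(i)=n^{-1}\sum_{j<n}\|w_i-w_j\|^2$. By \eqref{e:ane},
\[
\varphi_n(i+1)\le\frac1n+\frac1n\sum_{j<n}\|w_{i+1}-w_{j+1}\|^2
\le\varphi_n(i)+\eps_i+\frac2n.
\]
Hence, by \eqref{e:var}, the variation of $\varphi_n$ on $\{0,\dots,n\}$ is at
most $7$. The function $i\mapsto2\scal{w_i}{g_k}$ differs from
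$\varphi_{m_k}-\varphi_{n_k}$ by a constant, so its variation on
$\{0,\dots,m_k\}$ is at most $14$. Taking Ces\`aro means does not increase the
variation: this is clear for monotone functions, and the general case follows
from the Jordan decomposition. Thus $i\mapsto2\scal{\overline w_i}{g_k}$ has
variation at most $14$ on $\{1,\dots,m_k\}$, and \eqref{e:orth} applies with
$\Lambda=14$.

\eqref{p:fluct2}: Set $\eta_i=\eps_i+\eps_{i+1}$ and
$\beta_j=\eta_j+2\|w_{j+2}-w_j\|$. Then $\sum_i\eta_i\le2$ and
$\sum_j\beta_j^2\le16$. From \eqref{e:ane} we get
\[
\|w_{i+2}-w_j\|^2\le\|w_{i+2}-w_{j+2}\|^2+2\|w_{j+2}-w_j\|
\le\|w_i-w_j\|^2+\eta_i+\beta_j.
\]
Applying \eqref{e:var} to the even and to the odd indices $i$, we obtain
\begin{equation}\label{e:var2}
\sum_{i<N}\big|\|w_{i+2}-w_j\|^2-\|w_i-w_j\|^2\big|\le6+2N\beta_j.
\end{equation}

We now move each index $j\ge2$ to a nearby index at which $\beta$ is small.
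Among the first $\lceil j^{1/3}\rceil$ of the numbers $j,j+2,j+4,\dots$, choose
$j'$ such that
\begin{equation}\label{e:beta}
\beta_{j'}\le4j^{-1/6}.
\end{equation}
The number $t=j'-j$ is even and $t\le\min\{j,2j^{1/3}\}$. By Minkowski's
inequality, $\sum_i\|w_{i+t}-w_i\|^2\le(t/2)^2\le j^{2/3}$. Hence some integer
$i\in[j/2,j]$ satisfies $\|w_{i+t}-w_i\|^2\le2j^{-1/3}$. Iterating
\eqref{e:ane} from $(i+t,i)$ to $(j',j)$ yields
\begin{equation}\label{e:move}
\|w_{j'}-w_j\|^2\le2j^{-1/3}+2\sum_{j/2\le l\le2j}\eps_l.
\end{equation}

Suppose first that $m_{k+1}\ge n_k^8$ for every $k<K$, and set
$g_k=w_{n_k'}-w_{m_k'}$. The intervals $[m_k/2,2n_k]$ are pairwise disjoint and
$m_k\ge8^{k-1}$. Therefore \eqref{e:move} gives
$\sum_k\|w_{m_k'}-w_{m_k}\|^2\le6$, and the same holds for the indices $n_k$.
By the Cauchy-Schwarz inequality,
\begin{equation}\label{e:replace}
\sum_{k=1}^K\|g_k-(w_{n_k}-w_{m_k})\|\le2\sqrt{6K}\le5\sqrt K.
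\end{equation}
Fix $k\ge2$ and set $N=2n_{k-1}$. By \eqref{e:beta}, both $\beta_{m_k'}$ and
$\beta_{n_k'}$ are at most $4/n_{k-1}$. The function
$i\mapsto2\scal{w_i}{g_k}$ differs by a constant from
$i\mapsto\|w_i-w_{m_k'}\|^2-\|w_i-w_{n_k'}\|^2$, so \eqref{e:var2} yields
\[
2\sum_{i<N}|\scal{w_{i+2}-w_i}{g_k}|\le2(6+16)=44.
\]
For $l<k$, the indices $m_l'$ and $n_l'$ have the same parity and lie in
$[m_l,2n_l]$. Up to its sign, $g_l$ is thus a sum of vectors $w_{i+2}-w_i$ with
distinct indices $i\in[m_l,2n_l[$. Hence \eqref{e:orth} applies with
$\Lambda=44$. Together with \eqref{e:replace}, it gives the bound $12\sqrt K$.

A general separated family satisfies $m_{k+3}\ge n_k^8$. Splitting it according
to the residue of $k$ modulo $3$, we obtain the bound $12\sqrt{3K}\le21\sqrt K$.
\end{proof}

\section{Convergence of Algorithm~\ref{alg}}\label{s:conv}

In the two propositions of this section we assume that $\Y=\id$, $\Sigma=\id$,
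and $\chi\le4/3$. For $\bw=(x,u,v)\in\cH\times\G\times\G$, set
\begin{equation}
\tn{\bw}^2=\|x\|^2-\scal{Lx}{v}+\tfrac12\|u\|^2+\tfrac12\|v\|^2.
\end{equation}
Since $|\scal{Lx}{v}|\le\frac56\|x\|^2+\frac25\|v\|^2$, this defines a Hilbert
norm, and
\begin{equation}\label{e:equiv}
\tfrac1{10}(\|x\|^2+\|u\|^2+\|v\|^2)\le\tn{\bw}^2\le2(\|x\|^2+\|u\|^2+\|v\|^2).
\end{equation}
A pair of triples $\bw=(x,u,v)$ and $\bw_+=(x_+,u_+,v_+)$ is \emph{compatible}
if $u_+=v+L(x_+-x)$. To such a pair we attach the vectors
\begin{equation}\label{e:vectors}
\begin{gathered}
e=x-x_+,\qquad a_+=e-L^*v,\qquad b=u-v,\qquad b_+=u_+-v_+,\\
c=Lx+b,\qquad c_+=Lx_++b_+,
\end{gathered}
\end{equation}
and the nonnegative number
\begin{equation}\label{e:D}
D(\bw,\bw_+)=\scal{e}{We}+\tfrac1{12}\|Le+2b\|^2+\tfrac16\|b+b_+\|^2.
\end{equation}
Note that
\begin{equation}\label{e:incr}
u-u_+=Le+b\quad\text{and}\quad v-v_+=Le+b_+.
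\end{equation}
Compatible pairs form a vector space, on which the vectors \eqref{e:vectors}
depend linearly.

\begin{prop}\label{p:id}
The following hold.
\begin{enumerate}
\item\label{p:id1} Every compatible pair satisfies
\begin{multline}\label{e:id}
\tn{\bw}^2-\tn{\bw_+}^2=D(\bw,\bw_+)+2\scal{a_+}{x_+}\\
+\tfrac13\big(\scal{c}{v}+\scal{c_+}{v_+}+\scal{c+c_+}{v+v_+}\big).
\end{multline}
\item\label{p:id2} Let $\bw_i=(x_i,u_i,v_i)$, $0\le i\le2$, be such that
$(\bw_0,\bw_1)$ and $(\bw_1,\bw_2)$ are compatible. Then
\[
\|(x_0,u_0)-(x_2,u_2)\|^2+(4-3\chi)\|(x_0,u_0)-(x_1,u_1)\|^2
\le\kappa\big(D(\bw_0,\bw_1)+D(\bw_1,\bw_2)\big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
\eqref{p:id1}: Set $f=v-v_+$ and $V(x,v)=\|x\|^2-2\scal{Lx}{v}+\|v\|^2$, so that
\[
\tn{\bw}^2=V(x,v)+\tfrac12\|b\|^2+\scal{c}{v}.
\]
Since $a_+=e-L^*f-L^*v_+$ and $c_+=f-Le+Lx_+$, expanding $V$ at $(x_+,v_+)$
gives
\[
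V(x,v)-V(x_+,v_+)=2\scal{a_+}{x_+}+2\scal{c_+}{v_+}+V(e,f).
\]
By \eqref{e:incr}, $V(e,f)=\scal{e}{We}-\frac14\|Le\|^2+\|b_+\|^2$. Therefore
\begin{multline}\label{e:id2}
\tn{\bw}^2-\tn{\bw_+}^2=2\scal{a_+}{x_+}+\scal{c}{v}+\scal{c_+}{v_+}\\
+\scal{e}{We}-\tfrac14\|Le\|^2+\tfrac12\|b\|^2+\tfrac12\|b_+\|^2.
\end{multline}
By the parallelogram identity, $\scal{c}{v}+\scal{c_+}{v_+}$ equals the last
term of \eqref{e:id} plus
\[
\tfrac13\scal{c-c_+}{f}=\tfrac13\scal{Le+b-b_+}{Le+b_+}
=\tfrac13\big(\|Le\|^2+\scal{b}{Le}+\scal{b}{b_+}-\|b_+\|^2\big).
\]
Adding this quantity to the second line of \eqref{e:id2} gives
\[
\scal{e}{We}+\tfrac1{12}\|Le\|^2+\tfrac13\scal{b}{Le}+\tfrac12\|b\|^2
+\tfrac13\scal{b}{b_+}+\tfrac16\|b_+\|^2=D(\bw,\bw_+).
\]

\eqref{p:id2}: Set $e_i=x_i-x_{i+1}$, $b_i=u_i-v_i$, $s_i=Le_i+2b_i$, and
$t=b_0+b_1$. By \eqref{e:incr},
\[
L(x_0-x_2)=s_0+s_1-2t,\qquad u_0-u_2=s_0+s_1-t,\qquad
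u_0-u_1=\tfrac12(s_0+Le_0).
\]
Moreover, since $W$ is monotone,
\[
\|x_0-x_2\|^2\le2\scal{e_0}{We_0}+2\scal{e_1}{We_1}+\tfrac34\|L(x_0-x_2)\|^2,
\]
and $(4-3\chi)\|e_0\|^2\le4\scal{e_0}{We_0}$. The claim now follows from
\eqref{e:D}.
\end{proof}

Now let $\bw_n=(x_n,u_n,v_n)$ be generated by Algorithm~\ref{alg}. The pair
$(\bw_n,\bw_{n+1})$ is compatible. We denote its vectors \eqref{e:vectors} by
$e_n$, $a_{n+1}$, $b_n$, $b_{n+1}$, $c_n$, $c_{n+1}$, and we set
$D_n=D(\bw_n,\bw_{n+1})$. The first two lines of \eqref{e:SDR} mean that
\begin{equation}\label{e:graph}
c_n\in B^{-1}v_n\quad\text{and}\quad a_{n+1}\in Ax_{n+1}.
\end{equation}
As observed in \cite[Proposition~3.1]{BR}, this can be written as
\begin{equation}\label{e:M}
\by_n\in\MM\bz_n,\quad\text{where}\quad \by_n=\bx_n-\bx_{n+1},\quad
\bz_n=(x_{n+1},v_n)=\bx_{n+1}+(0,Le_n).
\end{equation}
Finally, we set $r_n=\tn{\bw_n-\bw_{n+1}}$, $\eps_n=r_n^2-r_{n+1}^2$, and
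\[
\alpha_n=\scal{a_{n+1}-a_{n+2}}{x_{n+1}-x_{n+2}}\ge0,\qquad
\gamma_n=\scal{c_n-c_{n+1}}{v_n-v_{n+1}}\ge0.
\]

\begin{prop}\label{p:orbit}
Whether or not $\ZZ$ is empty, the following hold for all $m$ and $n$ in $\N$.
\begin{enumerate}
\item\label{p:orbit1}
$\eps_n\ge2\alpha_n+\frac13\gamma_n+D(\bw_n-\bw_{n+1},\bw_{n+1}-\bw_{n+2})$.
In particular, $(r_n)_{n\in\N}$ is nonincreasing and $\sum_n\eps_n\le r_0^2$.
\item\label{p:orbit2}
$\tn{\bw_{m+1}-\bw_{n+1}}^2\le\tn{\bw_m-\bw_n}^2+\eps_m+\eps_n$.
\item\label{p:orbit3} Let $(x,a)\in\gra A$ and $(v,c)\in\gra B^{-1}$, and set
$\bw=(x,v,v)$. Then
\begin{multline*}
\tn{\bw_n-\bw}^2-\tn{\bw_{n+1}-\bw}^2+\eps_n
\ge D_n+2\scal{a_{n+1}-a}{x_{n+1}-x}+\tfrac13\scal{c_n-c}{v_n-v}\\
+2\scal{a+L^*v}{x_{n+1}-x}+\scal{c-Lx}{v_n+v_{n+1}-2v}.
\end{multline*}
\item\label{p:orbit4} If $\bx_{n+2}-\bx_n\to0$, every weak sequential cluster
point of $((\bx_n+\bx_{n+1})/2)_{n\in\N}$ is in $\ZZ$.
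\end{enumerate}
\end{prop}

\begin{proof}
\eqref{p:orbit1}: Apply \eqref{e:id} to
$(\bw_n-\bw_{n+1},\bw_{n+1}-\bw_{n+2})$. The four scalar products become
$\alpha_n$, $\gamma_n$, $\gamma_{n+1}$, and $\scal{c_n-c_{n+2}}{v_n-v_{n+2}}$.
All of them are nonnegative by \eqref{e:graph}.

\eqref{p:orbit2}: Apply \eqref{e:id} to $(\bw_m-\bw_n,\bw_{m+1}-\bw_{n+1})$.
The first three scalar products are nonnegative by \eqref{e:graph}. By
\eqref{e:four} and \eqref{p:orbit1}, the fourth is at least
$-\gamma_m-\gamma_n\ge-3(\eps_m+\eps_n)$.

\eqref{p:orbit3}: Apply \eqref{e:id} to $(\bw_n-\bw,\bw_{n+1}-\bw)$. For this
pair, $D$ equals $D_n$, and the vectors $a_+$, $c$, $c_+$ of \eqref{e:vectors}
are, respectively,
\[
(a_{n+1}-a)+(a+L^*v),\qquad(c_n-c)+(c-Lx),\qquad(c_{n+1}-c)+(c-Lx).
\]
It remains to use $\scal{c_{n+1}-c}{v_{n+1}-v}\ge0$ and the inequality
$\scal{c_n+c_{n+1}-2c}{v_n+v_{n+1}-2v}\ge-\gamma_n\ge-3\eps_n$, which follows
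from \eqref{e:four}.

\eqref{p:orbit4}: The skew part of $\MM$ cancels in
$\scal{\by_n-\by_{n+1}}{\bz_n-\bz_{n+1}}$, which therefore equals
$\alpha_n+\gamma_n$. For every $(\bz,\by)\in\gra\MM$, \eqref{e:M} yields
\[
0\le\frac12\sum_{i=n}^{n+1}\scal{\by_i-\by}{\bz_i-\bz}
=\Big\langle\frac{\by_n+\by_{n+1}}2-\by\ \Big|\
\frac{\bz_n+\bz_{n+1}}2-\bz\Big\rangle+\frac{\alpha_n+\gamma_n}4.
\]
Here $\alpha_n+\gamma_n\to0$ by \eqref{p:orbit1}. By the hypothesis and
\eqref{e:M}, we also have $\by_n+\by_{n+1}\to0$ and
$(\bz_n+\bz_{n+1})-(\bx_n+\bx_{n+1})\to0$. Thus a weak sequential cluster point
$\hat\bx$ satisfies $\scal{0-\by}{\hat\bx-\bz}\ge0$. By maximality,
$0\in\MM\hat\bx$.
\end{proof}

\begin{rem}
Monotonicity between consecutive iterates is already used in \cite{BR}. Here the
comparison of $v_n$ with $v_{n+2}$ makes the increments decrease in the norm
$\tn{\cdot}$. We do not claim that the iteration is nonexpansive in this norm.
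Item \eqref{p:orbit2} says that any expansion is paid for by the decrease of the
increments.
\end{rem}

\begin{teo}\label{t:main}
In the setting of Problem~\ref{prob}, suppose that $\ZZ\ne\varnothing$ and that
$W$ is monotone. Let $(\bx_n)_{n\in\N}$ be generated by Algorithm~\ref{alg},
let $R$ be the distance from $\bx_0$ to $\ZZ$, and let $P$ be an orthogonal
projection of finite rank $d$ in $\HH$. Then the following hold, with an
absolute constant $\kappa$.
\begin{enumerate}
\item\label{t:main1}
$\sum_n\|\bx_{n+2}-\bx_n\|^2+(4-3\chi)\sum_n\|\bx_{n+1}-\bx_n\|^2\le\kappa R^2$,
where the second term is omitted if $\chi=4/3$.
\item\label{t:main2} Every even separated family $(m_k,n_k)_{1\le k\le K}$
satisfies
\begin{equation}\label{e:jump}
\sum_{k=1}^K\|P(\bx_{n_k}-\bx_{m_k})\|\le\kappa R\sqrt{dK}.
\end{equation}
If $\chi<4/3$, every separated family satisfies \eqref{e:jump} with
$\kappa/\sqrt{4-3\chi}$ in place of $\kappa$.
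\item\label{t:main3} Every ordered family satisfies
$\sum_{k=1}^K\|P(\overline\bx_{n_k}-\overline\bx_{m_k})\|\le\kappa R\sqrt{dK}$.
\item\label{t:main4} There exist $(\hat x,\hat u)\in\ZZ$ and $p\in\cH$ such that
\begin{equation}\label{e:limits}
\bx_{2n}\weak\big(\hat x+p,\ \hat u+\tfrac12\Sigma Lp\big),\qquad
\bx_{2n+1}\weak\big(\hat x-p,\ \hat u-\tfrac12\Sigma Lp\big)
\end{equation}
and, for both signs,
\begin{equation}\label{e:cycle}
Wp=0,\qquad-L^*\hat u\in A(\hat x\pm p),\qquad
\hat u\pm\tfrac32\Sigma Lp\in B(L\hat x).
\end{equation}
In particular, $(\bx_n+\bx_{n+1})/2\weak(\hat x,\hat u)$. If $W$ is strictly
monotone, then $\bx_n\weak(\hat x,\hat u)$.
\end{enumerate}
\end{teo}

\begin{proof}
Let $(x,v)\in\ZZ$ and $\bw=(x,v,v)$. Take $a=-L^*v$ and $c=Lx$ in
Proposition~\ref{p:orbit}\eqref{p:orbit3}. The last two terms vanish, and
summation gives, for every $N$,
\begin{multline}\label{e:fejer}
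\tn{\bw_N-\bw}^2+\sum_{n<N}\Big(D_n+2\scal{a_{n+1}+L^*v}{x_{n+1}-x}
+\tfrac13\scal{c_n-Lx}{v_n-v}\Big)\\
\le\tn{\bw_0-\bw}^2+r_0^2.
\end{multline}
All terms on the left are nonnegative.

\eqref{t:main1}: Let $(x,v)$ be the projection of $\bx_0$ onto $\ZZ$. Started
at $(x,v)$, the algorithm generates the constant sequence $\bw$. Since
resolvents are nonexpansive and $\|L\|^2\le4/3$, we have
$\tn{\bw_0-\bw}+\tn{\bw_1-\bw}\le\kappa R$. Hence $r_0\le\kappa R$, and
\eqref{e:fejer} gives
\begin{equation}\label{e:bounds}
\sup_n\tn{\bw_n-\bw}\le\kappa R\quad\text{and}\quad\sum_nD_n\le\kappa R^2.
\end{equation}
The claim follows from Proposition~\ref{p:id}\eqref{p:id2}.

\eqref{t:main2}\&\eqref{t:main3}: Since $v_n=J_{B^{-1}}(Lx_n+u_n)$, we have
$\tn{\bw_{n+2}-\bw_n}\le\kappa\|\bx_{n+2}-\bx_n\|$. By \eqref{t:main1},
\eqref{e:bounds}, and
Proposition~\ref{p:orbit}\eqref{p:orbit1}\&\eqref{p:orbit2}, the sequence
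$(\bw_n)_{n\in\N}$ satisfies all hypotheses of Proposition~\ref{p:fluct} for the
norm $\tn{\cdot}$, with $\rho=\kappa R$. Set $\bm g_k=\bx_{n_k}-\bx_{m_k}$ for
an even separated family, or $\bm g_k=\overline\bx_{n_k}-\overline\bx_{m_k}$ for
an ordered family. In view of \eqref{e:equiv},
$\|\sum_k\pm\bm g_k\|\le\kappa R\sqrt K$ for all signs. Consequently,
\begin{equation}\label{e:scalar}
(\forall\bm h\in\HH)\quad
\sum_{k=1}^K|\scal{\bm g_k}{\bm h}|\le\kappa R\sqrt K\,\|\bm h\|.
\end{equation}
Let $\bm h$ be a standard Gaussian vector in $\ran P$. Then
$\mathbb E|\scal{\bm g_k}{\bm h}|=\sqrt{2/\pi}\,\|P\bm g_k\|$ and
$\mathbb E\|\bm h\|\le\sqrt d$. Taking expectations in \eqref{e:scalar} proves
\eqref{e:jump} and \eqref{t:main3}.

If $\chi<4/3$ and a separated family is not even, replace $n_k$ by $n_k-1$
whenever $n_k-m_k$ is odd. The new family is even and separated. By
\eqref{t:main1} and the Cauchy-Schwarz inequality, the left side of
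\eqref{e:jump} changes by at most $\kappa R\sqrt{K/(4-3\chi)}$.

\eqref{t:main4}: Suppose that $(\scal{\bx_{2n}}{\bm h})_{n\in\N}$ is not a
Cauchy sequence for some $\bm h$. Then there are $\delta>0$ and even separated
families of arbitrary length with $|\scal{\bm g_k}{\bm h}|\ge\delta$ for all
$k$, which contradicts \eqref{e:scalar}. The same argument applies to the odd
iterates. Since the sequence is bounded, its even and odd subsequences converge
weakly. Write their limits as $(\hat x+p,\hat u+q)$ and $(\hat x-p,\hat u-q)$.
By \eqref{t:main1} and Proposition~\ref{p:orbit}\eqref{p:orbit4},
$(\hat x,\hat u)\in\ZZ$.

We have $(-1)^ne_n\weak2p$. Since $D_n\to0$, we also have $We_n\to0$ and
$Le_n+2b_n\to0$. Hence $Wp=0$ and $(-1)^nb_n\weak-Lp$. The identity
$u_n-u_{n+1}=Le_n+b_n$ now gives $2q=Lp$, which proves \eqref{e:limits}. Using
$v_n=u_n-b_n$, \eqref{e:vectors}, and $\frac32L^*Lp=2p$, we obtain
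\[
v_n-(-1)^n\tfrac32Lp\weak\hat u,\qquad
a_n\weak\hat a:=-L^*\hat u,\qquad c_n\weak L\hat x.
\]
Moreover, \eqref{e:fejer} with $(x,v)=(\hat x,\hat u)$ shows that
$\scal{a_n-\hat a}{x_n-\hat x}\to0$ and $\scal{c_n-L\hat x}{v_n-\hat u}\to0$.
For every $(x,a)\in\gra A$ and $n\ge1$,
\[
0\le\scal{a_n-a}{x_n-x}
=\scal{a_n-\hat a}{x_n-\hat x}+\scal{a_n-\hat a}{\hat x-x}
+\scal{\hat a-a}{x_n-x}.
\]
Passing to the limit along even and along odd $n$ gives
$\scal{\hat a-a}{\hat x\pm p-x}\ge0$. By maximality,
$\hat a\in A(\hat x\pm p)$. The same argument for $(v_n,c_n)\in\gra B^{-1}$
gives $L\hat x\in B^{-1}(\hat u\pm\frac32Lp)$, and \eqref{e:cycle} follows.
\end{proof}

The following corollary says that all motion of size $\delta$ is confined to a
bounded number of time windows.

\begin{cor}\label{c:windows}
Under the hypotheses of Theorem~\ref{t:main}, let $\delta>0$. There exist
integers $n_1,\dots,n_K$, with $0\le K\le\kappa dR^2/\delta^2$, such that
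$\|P(\bx_n-\bx_m)\|\le\delta$ whenever $2\le m\le n$, $n-m$ is even, and $[m,n]$
meets none of the intervals $[n_k,n_k^2]$. If $\chi<4/3$, this holds without the
parity condition, with $\kappa/(4-3\chi)$ in place of $\kappa$.
\end{cor}

\begin{proof}
Set $\ell_1=2$. Given $\ell_k$, consider the pairs $(m,n)$ such that
$\ell_k\le m\le n$, $n-m$ is even, and $\|P(\bx_n-\bx_m)\|>\delta$. If there is
none, stop. Otherwise, let $(m_k,n_k)$ be such a pair with the least $n$, and
set $\ell_{k+1}=n_k^2$. After $K$ steps, \eqref{e:jump} gives
$K\delta\le\kappa R\sqrt{dK}$, so the process stops with $K$ as claimed. An
interval $[m,n]$ as in the statement lies in some $[\ell_k,n_k[$ or in
$[\ell_{K+1},+\infty[$, and the conclusion follows from the construction. For
$\chi<4/3$, omit the parity condition throughout.
\end{proof}

\begin{rem}\label{r:main}
\begin{enumerate}
\item If $\chi\le1$, then $4-3\chi\ge1$ and $W$ is strongly monotone. Items
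\eqref{t:main1} and \eqref{t:main4} of Theorem~\ref{t:main} then give
\cite[Theorem~3.3]{BR}, and item \eqref{t:main2} is \eqref{e:intro}.

\item Let $\chi\le1$, let $g\colon\N\to\N$, and set $\ell_1=2$ and
$\ell_{k+1}=(\ell_k+g(\ell_k))^2$. By \eqref{e:intro}, for some
$k\le1+\kappa dR^2/\delta^2$, the set
$\{P\bx_n\mid\ell_k\le n\le\ell_k+g(\ell_k)\}$ has diameter at most $\delta$.
For $d=1$, this is an explicit rate of metastability for weak convergence in any
Hilbert space. For $\dim\HH=d$ and $P=\id$, it is a rate for convergence in
norm. The depth of the recursion is linear in $d$, whereas the compactness
argument of \cite{KLN} gives a depth exponential in $d$.

\item\label{r:main3} Conversely to Theorem~\ref{t:main}\eqref{t:main4}, let
$(\hat x,\hat u)\in\ZZ$ and $p$ satisfy \eqref{e:cycle}, and start from
$\bx_0=(\hat x+p,\hat u+\frac12\Sigma Lp)$. Substitution in \eqref{e:SDR} gives
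$v_0=\hat u+\frac32\Sigma Lp$, $\bx_1=(\hat x-p,\hat u-\frac12\Sigma Lp)$, and,
by symmetry, $\bx_2=\bx_0$. Hence, for a given problem with $\ZZ\ne\varnothing$
and $\chi\le4/3$, SDR converges weakly from every starting point if and only if
\eqref{e:cycle} forces $p=0$ for every $(\hat x,\hat u)\in\ZZ$. This is so, for
instance, if $A$ is strictly monotone or if $B$ is at most single-valued.

\item Proposition~\ref{p:fluct}\eqref{p:fluct1} applies, with $\eps_n=0$, to
every bounded orbit of a nonexpansive map. It thus bounds the number of
fluctuations in Baillon's theorem \cite{Baillon}.

\item The change of variables in \cite[Theorem~4.6]{BR} that turns Split-ADMM
into Algorithm~\ref{alg} does not use the condition on the metrics. Therefore,
Theorem~\ref{t:main} also applies to the corresponding sequences of Split-ADMM.
\end{enumerate}
\end{rem}

\section{Problems without Kuhn-Tucker points}\label{s:incons}

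In this section we drop the assumption $\ZZ\ne\varnothing$. The closure of
$\ran\MM$ is convex, so it has a unique element $\by^\circ$ of least norm. The
proof below follows the plan used for averaged maps in \cite{BBR,Pazy}, with
Proposition~\ref{p:orbit} in place of nonexpansiveness.

\begin{teo}\label{t:incons}
In the setting of Problem~\ref{prob}, suppose that $W$ is monotone and let
$(\bx_n)_{n\in\N}$ be generated by Algorithm~\ref{alg}. Then the following hold.
\begin{enumerate}
\item\label{t:incons1} $(\bx_n-\bx_{n+2})/2\to\by^\circ$ and
$\bx_n/n\to-\by^\circ$. If $\chi<4/3$, then $\bx_n-\bx_{n+1}\to\by^\circ$.
\item\label{t:incons2} $\ZZ=\varnothing$ if and only if $\|\bx_n\|\to+\infty$.
\end{enumerate}
\end{teo}

\begin{proof}
\eqref{t:incons1}: Here $O(1)$ denotes quantities bounded independently of the
iteration indices. Since $r_n\le r_0$, the increments of $x_n$, $u_n$, and $v_n$
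are bounded. By \eqref{e:incr}, so is $(b_n)_{n\in\N}$.

We first compare the two norms along the orbit. Write $\bw_m-\bw_n=(x,u,v)$,
$e=e_m-e_n$, and $b=b_m-b_n=u-v$. By \eqref{e:graph},
$\scal{Lx+b}{v}\ge0$ and $\scal{e-L^*v}{x-e}\ge0$. Hence
\[
-\scal{b}{v}\le\scal{Lx}{v}\le\scal{e}{x}+\scal{Le}{v}.
\]
Together with \eqref{e:equiv}, this gives
\[
\big|\tn{\bw_m-\bw_n}^2-\|\bx_m-\bx_n\|^2\big|
=\big|\scal{Lx}{v}+\tfrac12\scal{b}{u+v}\big|\le O(1)\,\tn{\bw_m-\bw_n}.
\]
Therefore
\begin{equation}\label{e:norms}
\tn{\bw_m-\bw_n}=\|\bx_m-\bx_n\|+O(1).
\end{equation}
By Proposition~\ref{p:orbit}\eqref{p:orbit1}\&\eqref{p:orbit2}, we have
$\tn{\bw_{n+k}-\bw_n}^2\le\tn{\bw_k-\bw_0}^2+2r_0^2$. Thus, uniformly in $n$ and
$k$,
\begin{equation}\label{e:lag}
\|\bx_{n+k}-\bx_n\|\le\|\bx_k\|+O(1).
\end{equation}

Next we bound $\lambda=\limsup_n\|\bx_n\|/n$, which is finite. Let
$\by\in\ran\MM$, say $\by=(a+L^*v,c-Lx)$ with $(x,a)\in\gra A$ and
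$(v,c)\in\gra B^{-1}$, and set $\bw=(x,v,v)$. The vector
$(x_{n+1}-x,\frac12(v_n+v_{n+1})-v)$ stays at bounded distance from $\bx_n$.
Hence Proposition~\ref{p:orbit}\eqref{p:orbit3} gives
\[
\tn{\bw_{n+1}-\bw}^2\le\tn{\bw_n-\bw}^2+2\|\by\|\,\|\bx_n\|+O(1).
\]
Sum over $n<N$ and divide by $N^2$. Since $\tn{\bw_N-\bw}=\|\bx_N\|+O(1)$ by
\eqref{e:norms}, we obtain $\lambda^2\le\|\by\|\lambda$. It follows that
$\lambda\le\|\by^\circ\|$.

Now set $\bm q_n=(\by_n+\by_{n+1})/2=(\bx_n-\bx_{n+2})/2$. Apply
Proposition~\ref{p:id}\eqref{p:id2} to the triples $\bw_i-\bw_{i+1}$,
$n\le i\le n+2$, and use Proposition~\ref{p:orbit}\eqref{p:orbit1}. This yields
\begin{equation}\label{e:second}
\|\by_n-\by_{n+2}\|^2+(4-3\chi)\|\by_n-\by_{n+1}\|^2
\le\kappa(\eps_n+\eps_{n+1})\to0.
\end{equation}
Hence $\bm q_n-\bm q_{n+1}\to0$ and, for each fixed $k\ge1$,
$\bx_n-\bx_{n+2k}-2k\bm q_n\to0$. By \eqref{e:lag},
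$2k\limsup_n\|\bm q_n\|\le\|\bx_{2k}\|+O(1)$. Letting $k\to+\infty$ gives
$\limsup_n\|\bm q_n\|\le\lambda\le\|\by^\circ\|$. On the other hand,
\eqref{e:M} shows that $\bm q_n$ lies in the closure of $\ran\MM$. Since
$\by^\circ$ is the projection of $0$ onto this convex set,
\[
\|\bm q_n-\by^\circ\|^2\le\|\bm q_n\|^2-\|\by^\circ\|^2.
\]
We conclude that $\bm q_n\to\by^\circ$, and averaging gives
$\bx_n/n\to-\by^\circ$. If $\chi<4/3$, then \eqref{e:second} also gives
$\by_n-\bm q_n\to0$.

\eqref{t:incons2}: If $\ZZ\ne\varnothing$, the sequence is bounded by
Theorem~\ref{t:main}. Conversely, suppose that it has a bounded subsequence.
By \eqref{t:incons1}, $\by^\circ=0$ and $\bx_{n+2}-\bx_n\to0$. Since the
increments are bounded, $((\bx_n+\bx_{n+1})/2)_{n\in\N}$ has a bounded
subsequence, and hence a weak sequential cluster point. This point is in $\ZZ$
by Proposition~\ref{p:orbit}\eqref{p:orbit4}.
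\end{proof}

\section{Optimality of the results}\label{s:opt}

\subsection{The conditions on the metrics}

Fix $L$, $\Y$, and $\Sigma$. We say that a property of Algorithm~\ref{alg}
\emph{always holds} if it holds for all maximally monotone $A$ and $B$ with
$\ZZ\ne\varnothing$ and for all starting points. For necessity we use the
operator version of the bilinear example of \cite{BUG,LY,MCJH}.

\begin{teo}\label{t:iff}
The following hold.
\begin{enumerate}
\item\label{t:iff1} The sequence $((\bx_n+\bx_{n+1})/2)_{n\in\N}$ always
converges weakly to a point of $\ZZ$ if and only if $W$ is monotone.
\item\label{t:iff2} The sequence $(\bx_n)_{n\in\N}$ always converges weakly to a
point of $\ZZ$ if and only if $W$ is strictly monotone.
\item\label{t:iff3} The series $\sum_n\|\bx_{n+1}-\bx_n\|^2$ always converges if
and only if $W$ is strongly monotone.
\end{enumerate}
\end{teo}

\begin{proof}
Sufficiency follows from Theorem~\ref{t:main}. For necessity, suppose that
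$\chi\ge4/3$ and take $A=0$ and $B^{-1}=0$. Then $(0,0)\in\ZZ$ and
$\bx_n=\bm T^n\bx_0$, where
\[
\bm T(x,u)=(x_+,u+Lx_+),\qquad x_+=x-L^*(Lx+u).
\]
Choose unit vectors $p_j$ with $L^*Lp_j-\chi p_j\to0$. Set
$\beta=\sqrt{1-1/\chi}\in[\frac12,1[$ and $\mu=-\beta/(1-\beta)\le-1$. Since
$\mu=1-\chi(1+\beta)$ and $\beta+\mu=\mu\beta$, we have
$(\bm T-\mu\,\id)(p_j,\beta Lp_j)\to0$. Thus $\mu$ is an approximate eigenvalue
of $\bm T$.

It follows that the operator $\bx\mapsto((\id-\bm T)\bm T^n\bx)_{n<N}$ from
$\HH$ to $\HH^N$ has norm at least $2\sqrt N$. By the uniform boundedness
principle, $\sum_n\|\bx_{n+1}-\bx_n\|^2=+\infty$ for some $\bx_0$. This proves
\eqref{t:iff3}.

If $W$ is not monotone, then $\mu<-1$ and
$\|(\id+\bm T)\bm T^n\|\ge|1+\mu|\,|\mu|^n\to+\infty$. By the same principle,
$(\bx_n+\bx_{n+1})_{n\in\N}$ is unbounded for some $\bx_0$, and so is
$(\bx_n)_{n\in\N}$. This proves \eqref{t:iff1}. For \eqref{t:iff2}, it remains
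to consider the case where $W$ is monotone and $Wp=0$ for some $p\ne0$. Then
\eqref{e:cycle} holds with $(\hat x,\hat u)=(0,0)$, and
Remark~\ref{r:main}\eqref{r:main3} provides a nonconstant periodic orbit.
\end{proof}

\begin{ejem}
Let $L$ be the discrete gradient on $\ell^2(\mathbb Z^2)$, and let
$\Y=\tau\,\id$ and $\Sigma=\sigma\,\id$ with $\tau\sigma=1/6$. The Fourier
transform shows that $\|L\|^2=8$ and that $8$ is not an eigenvalue of $L^*L$.
Hence $W$ is strictly but not strongly monotone. SDR always converges weakly,
although its increments need not be square summable.
\end{ejem}

\subsection{The fluctuation bound}

In this subsection $\G=\cH$, $L=\Y=\Sigma=\id$, $B=0$, and $u_0=0$. Then
$\chi=1$, $\ZZ=\zer A\times\{0\}$, and $x_{n+1}=J_Ax_n$. The projections $P$
below have their range in $\cH\times\{0\}$. We first show that the order
$R\sqrt{dK}$ in Theorem~\ref{t:main}\eqref{t:main2}\&\eqref{t:main3} cannot be
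improved, however long the gaps between the jumps are. Following the method of
Genel and Lindenstrauss \cite{GL}, we prescribe an orbit and then extend the
operator.

\begin{prop}\label{p:sharp}
Let $d$ and $q$ be positive integers, set $K=dq$, and let $G\colon\N\to\N$.
There exist $\cH$, $A$, $x_0$, an orthogonal projection $P$ of rank $d$, and an
even separated family $(m_k,n_k)_{1\le k\le K}$ with $m_{k+1}\ge G(n_k)$, such
that $R\le\kappa\sqrt q$ and, for every $k$,
\[
\|P(\bx_{n_k}-\bx_{m_k})\|=1\quad\text{and}\quad
\|P(\overline\bx_{n_k}-\overline\bx_{m_k})\|\ge\tfrac12.
\]
In particular, the sums of these norms over $k$ are at least
$R\sqrt{dK}/\kappa$.
\end{prop}

\begin{proof}
\emph{An oscillating curve.} Let $h_1,\dots,h_d$ be the canonical basis of
$\R^d$. Let $\phi\colon[0,d]\to\R^d$ be a $C^1$ curve on the unit sphere, with
$\|\phi'\|\le\kappa$, chosen as follows. On $[i-1,i]$, $i<d$, it runs along the
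quarter circle from $h_i$ to $h_{i+1}$, with zero velocity at both ends. On
$[d-1,d]$ it equals $h_d$. For $t\in[0,K]$, set
\[
\omega(t)=\big(\cos(\pi t)\,\phi(t/q),\ \sin(\pi t)\,\phi(t/q)\big)
\in\R^d\times\R^d.
\]
Then $\|\omega\|=1$ and $\|\omega'\|\le\Lambda$ for an absolute constant
$\Lambda\ge2$. Hence, for $s\ge t$,
\begin{equation}\label{e:osc}
\scal{\omega'(t)}{\omega(s)-\omega(t)}\ge-\Lambda^2\min\{s-t,1\}.
\end{equation}
The left side vanishes if $s-t>2q$, because $\phi(s/q)$ is then orthogonal to
$\phi(t/q)$ and to $\phi'(t/q)$.

\emph{A compensating curve.} Let $\psi\colon\R\to\R$ be the continuous function
which equals $1$ on $[0,2q]$, vanishes outside $[-1,2q+1]$, and is affine on the
two remaining intervals. The curve $\zeta(t)=\psi(\cdot-t)$ is $C^1$ in
$L^2(\R)$, and its norm is constant and at most $\sqrt{2q+1}$. For $r=s-t\ge0$,
\[
\scal{\zeta'(t)}{\zeta(s)-\zeta(t)}
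=\int_{2q}^{2q+1}\psi(\xi-r)\,d\xi-\int_{-1}^0\psi(\xi-r)\,d\xi.
\]
This equals $1-(1-r)^2\ge r$ if $r\le1$, equals $1$ if $1\le r\le2q$, and is
nonnegative if $r>2q$. Define
\[
\cH=\R^d\times\R^d\times L^2(\R)\times\R,\qquad
\Gamma(t)=\big(\omega(t),\Lambda\zeta(t),t/K\big).
\]
In view of \eqref{e:osc}, we have $\|\Gamma\|\le\kappa\sqrt q$ and
\begin{equation}\label{e:approach}
\scal{\Gamma'(t)}{\Gamma(s)-\Gamma(t)}\ge(s-t)/K^2\qquad(0\le t\le s\le K).
\end{equation}

\emph{The operator.} Take a uniform partition $0=t_0<\dots<t_J=K$ containing
all multiples of $1/2$ in $[0,K]$. Set $p_j=\Gamma(t_j)$ and
$g_j=p_{j+1}-p_j\ne0$. The curve $\Gamma$ is Lipschitz continuous and $\Gamma'$
is uniformly continuous. Hence, for a sufficiently fine partition,
$\|g_j\|\le1/4$ and, by \eqref{e:approach} with $t=t_{j+1}$,
\[
\scal{g_j}{p_l-p_{j+1}}>0\qquad(l>j+1).
\]
There is thus $\theta>0$ such that, for every $j$, the inequality
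$\scal{g_j}{z}\ge\theta\|z\|$ holds for $z=g_j$ and for $z=p_l-p_{j+1}$,
$l>j+1$. By the triangle inequality, it holds on the convex cone generated by
these vectors. This cone contains $x'-x$ whenever $x\in[p_j,p_{j+1}]$ and $x'$
equals $p_J$ or lies on a later edge $[p_l,p_{l+1}]$.

Let $N_0<\dots<N_{J-1}$ be positive even integers. If they increase fast enough,
then, for $j<l$, $x\in[p_j,p_{j+1}]$, and $x'\in[p_l,p_{l+1}]$,
\[
\scal{g_j/N_j-g_l/N_l}{x'-x}\ge\big(\theta/N_j-1/N_l\big)\|x'-x\|\ge0.
\]
Therefore, the set
\[
\{(p_J,0)\}\cup\big\{(x,-g_j/N_j)\ \big|\ 0\le j<J,\ x\in[p_j,p_{j+1}]\big\}
\]
is the graph of a monotone operator. Let $A$ be a maximally monotone extension
of it, and let $x_0=p_0$. The iterates run through the $j$th edge in $N_j$ equal
steps and finally stay at $p_J\in\zer A$. In particular,
$R\le\|p_0-p_J\|\le\kappa\sqrt q$.

\emph{The jumps.} Let $P$ be the projection onto the first factor $\R^d$. Let
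$m_k$ and $n_k$ be the times at which $\Gamma(k-\frac12)$ and $\Gamma(k)$ are
reached. These times are even, and
$\|P(\bx_{n_k}-\bx_{m_k})\|=\|\phi(k/q)\|=1$. If the $N_j$ increase fast enough,
then $m_{k+1}\ge\max\{n_k^2,G(n_k)\}$. Finally, as $N_j\to+\infty$ with
$N_0,\dots,N_{j-1}$ fixed, the Ces\`aro mean of $(x_n)_{n\in\N}$ at the end of
the $j$th edge tends to the midpoint of that edge. We may thus also require that
it lies within $1/4$ of $p_{j+1}$ for every $j$, which gives the second
estimate.
\end{proof}

In Theorem~\ref{t:main}\eqref{t:main2}, the gap $n_k^2$ can be replaced by
$n_k^{\nu}$ for any $\nu>1$, with a constant depending on $\nu$. It suffices to
split the family into $\lceil\log2/\log\nu\rceil$ separated subfamilies. The
last example shows that the gap cannot be reduced further.

\begin{ejem}
Let $G\colon\N\to\N$ satisfy $n\le G(n)\le n^{1+o(1)}$. Identify $\cH=\R^2$ with
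$\mathbb C$, let $N\ge4$ be even, let $A$ be multiplication by
$\mathrm i\tan(\pi/N)$, and let $x_0=1$. Then $R=1$ and
$x_{jN}=(-1)^j\cos^{jN}(\pi/N)$. Set $m_1=N$ and $n_k=m_k+N$, and let $m_{k+1}$
be the least multiple of $N$ which is at least $G(n_k)$. Since
$n_{k+1}\le3G(n_k)$, for each fixed $K$ we have $n_K\le N^2$ when $N$ is large.
Moreover, $\cos^{N^2}(\pi/N)\to e^{-\pi^2/2}$. Hence, if $P$ is the projection
onto the real axis and $N$ is large,
\[
\sum_{k=1}^K\|P(\bx_{n_k}-\bx_{m_k})\|\ge e^{-\pi^2/2}K.
\]
Thus no bound of order $o(K)$ holds under the condition $m_{k+1}\ge G(n_k)$.
\end{ejem}

\end{document}
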